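# The Policy Regret of Distributionally Robust Regression to Relative Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

DRO-REBEL aligns a language model by repeatedly solving a distributionally robust regression onto relative rewards. Its existing theory bounds the estimation error of each update, assuming coverage along the whole trajectory, and leaves open how good the resulting policy is. We determine the worst-case regret of this policy up to constant factors. The result covers every smooth $f$-divergence that dominates KL, every radius $\varepsilon\le1$, and all levels of reward misspecification $\zeta$, label noise $\sigma$ and base-model coverage $C$. With unlimited data and the best stopping time, the regret is of order

$$\min\left\{1,\ \sqrt{\frac{C\,(\zeta^2+\sigma^2\varepsilon)}{f^{-1}(C\varepsilon_{\rm eff})}}\right\},\qquad \varepsilon_{\rm eff}=\varepsilon\,\frac{\zeta^2+\sigma^2\varepsilon}{\zeta^2+\sigma^2\sqrt\varepsilon}.$$

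The upper bound has a finite-sample, last-iterate form that needs coverage only from the base model. For a deterministic reward model, a constant radius lowers the regret from $\zeta\sqrt C$ to $\zeta C^{1/4}$ under $\chi^2$ and to $\zeta\sqrt{\log C}$ under KL. With noisy labels, every fixed positive radius is inconsistent in the worst case, and prolonged training can move the policy from the best response to nearly the worst.

## 1 Introduction

Reinforcement learning from human feedback faces two kinds of distribution shift. The people who use a model may differ from those who labeled its data. In addition, training is meant to move the policy toward responses that the base model rarely produces, and the reward is poorly fitted on such responses.

Distributionally robust optimization (DRO) has been proposed as a remedy for shift [XVP+25, MSR25]. Sahu and Wells [SW25] combine it with REBEL [GCZ+24], which updates a policy by regressing onto reward differences between pairs of responses. Their algorithm, DRO-REBEL, minimizes the worst-case regression loss over a ball around each on-policy batch. They bound the distance between each empirical update and its population counterpart, assuming that every iterate has a well-conditioned feature covariance. They ask whether partial coverage can replace this assumption.

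Accurate estimation of an update is useful only if the update improves the policy. The adversary in DRO-REBEL acts on regression residuals, and its effect on reward is unclear. We therefore study the following question.

> *What reward does the policy trained by DRO-REBEL achieve, and how does the answer depend on the ambiguity set?*

**Our contributions.**

1. **A sharp formula.** We determine the worst-case regret as a function of the divergence, radius, misspecification, noise and coverage (Theorem 4.1). For realizable rewards we determine it at every training time.
2. **A provable benefit of robustness.** Robust regression replaces the coverage coefficient $C$ by $C/f^{-1}(C\varepsilon_{\rm eff})$, an exponential reduction for KL at constant radius. The guarantee holds in finite samples without trajectory coverage or bounds on dual variables (Theorem 4.2).
3. **The cost of robustness.** With noisy labels, a positive radius creates a regret floor that no stopping rule avoids (Theorem 4.3). It can also destroy a good policy (Theorem 4.4). A broad class of reweighting schemes and losses cannot improve on least squares below the noise level (Proposition 4.1).

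### 1.1 Related Work

**Robust alignment:** The guarantees in [XVP+25, SW25] concern parameter estimation. Our lower bounds concern the population update that those results estimate, so they are compatible with fast estimation rates. Mandal et al. [MSR25] optimize a value that is robust to prompt shift, assuming that the iterates overlap with the optimal policy. We know of no earlier matching upper and lower bounds on the reward obtained by robustifying the training loss.

**Coverage in policy optimization:** The standard analyses [AKLM21, GCZ+24] assume that the sampling distribution covers the comparator, and they multiply the regression error by $\sqrt C$. Kim et al. [KYLJ26] show that coverage improves during on-policy preference learning. Huang et al. [HJK+26] prove that, in their setting, on-policy least-squares REBEL preserves the coverage of the base model. That principle is therefore not new here. We need a version that uses the whole tail of the regression error, and we prove one in Appendix C.

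**Misspecification amplification:** Amortila, Cao and Krishnamurthy [ACK24] show that least squares amplifies misspecification by $\sqrt C$ under covariate shift. They remove this factor with a nonconvex estimator that is not known to be tractable. Our lower bounds borrow their device of trading a small common error against a large rare one. Stronger error norms are also known to reduce the dependence on coverage [Mun07]. Li, Zhang and Jiang [LZJ26] use DRO in an offline actor update, with a weight class set by the coverage constant. We study on-policy training with noisy labels and a radius that may be far too small to contain the comparator.

**Distributionally robust learning:** Duchi and Namkoong [DN21] relate $f$-divergence balls to the tails of the loss. The sensitivity of such balls to label noise motivates [DHN23]. Hu et al. [HNSS18] observe that DRO reduces to risk minimization for a two-valued loss, an idea we use in Proposition 4.1.

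## 2 Preliminaries

### 2.1 Notations

Prompts $x$, responses $a$ and labels $y$ range over finite sets, whose sizes appear in no bound. For a function $g(x,a)$, let $\Delta g=g(x,a^1)-g(x,a^2)$. We write $P[X]$ for expectation and $P[X;E]$ for $P[X\mathbf 1_E]$. The mean of the upper $p$-tail of $X$ is

$$\mathrm{CVaR}^P_p(X)=\max\{P[\varphi X]:0\le\varphi\le1/p,\ P[\varphi]=1\}.$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on the divergence $f$.

### 2.2 Divergences

**Definition 2.1 (Admissible divergence).** A function $f:[0,\infty)\to[0,\infty)$ is admissible if it is convex and continuous, is $C^2$ on $(0,\infty)$, and satisfies

$$f(1)=0,\qquad f(k)\ge k\log k-k+1\quad\text{for all }k\ge0.$$

We write $f^{-1}:[0,\infty)\to[1,\infty)$ for the inverse of $f$ on $[1,\infty)$.

Examples include KL, $\chi^2$ with $f(k)=(k-1)^2$, and, after scaling, every Cressie–Read divergence of order above one. We fix an admissible $f$ throughout.

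**Definition 2.2 (Ambiguity set).** The ball of radius $\varepsilon$ around $P$ is the set of densities

$$\mathcal W(P)=\{w\ge0:P[w]=1,\ P[f(w)]\le\varepsilon\}.$$

### 2.3 Policies and Regret

Let $\rho$ be the prompt distribution, $r$ the reward and $\pi_0$ the base policy. For features $\psi(x,a)\in\mathbb R^d$, let

$$\pi_\theta(a\mid x)\propto\pi_0(a\mid x)e^{\langle\theta,\psi(x,a)\rangle}.$$

With $J(\pi)=\mathbb E_{x\sim\rho,\,a\sim\pi}[r(x,a)]$, the regret at coverage level $C\ge1$ is

$$\mathrm{Reg}_C(\pi)=\max\{J(\pi^\star):\pi^\star\le C\pi_0\}-J(\pi).$$

The comparator need not be log-linear. For integer $C$, it can be best-of-$C$ sampling from $\pi_0$ under the true reward.

## 3 Distributionally Robust REBEL

Start from $\theta_0=0$ and write $\pi_t=\pi_{\theta_t}$.

**Definition 3.1 (Data-generating distribution).** The distribution $P_t$ draws $x\sim\rho$, independent responses $a^1,a^2\sim\pi_t(\cdot\mid x)$, and a label $y=\Delta r+\xi$. The noise $\xi$ has a fixed conditional law given $(x,a^1,a^2)$. We write $P_{n,t}$ for the empirical distribution of $n\ge2$ fresh draws, and set $P_{\infty,t}=P_t$.

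For $t=0,\dots,T-1$, DRO-REBEL computes

$$v_t\in\arg\min_{v\in\mathcal V}\ \max_{w\in\mathcal W(P_{n,t})}P_{n,t}\big[w\,(\langle v,\Delta\psi\rangle-y)^2\big],\qquad\theta_{t+1}=\theta_t+\eta v_t. \tag{3.1}$$

This convex program is the update of [SW25] in the variable $v=(\theta-\theta_t)/\eta$. We constrain the increment where they constrain $\theta$, which allows the policy to concentrate. Taking $\varepsilon=0$ gives on-policy REBEL. We call $\tau=\eta T$ the training time.

## 4 Theoretical Results

Throughout, $\eta\in(0,1]$ and $\varepsilon,\zeta,\sigma\in[0,1]$, and the following assumptions hold.

**Assumption 4.1 (Boundedness).** The set $\mathcal V\subset\mathbb R^d$ is compact and convex. Moreover, $|r|\le1$ and $|\langle v,\psi\rangle|\le1$ for all $v\in\mathcal V$.

**Assumption 4.2 (Approximately linear reward).** Some $v^\circ\in\mathcal V$ satisfies $|\Delta r-\langle v^\circ,\Delta\psi\rangle|\le\zeta$ everywhere.

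**Assumption 4.3 (Label noise).** We have $\mathbb E[\xi\mid x,a^1,a^2]=0$ and $|\xi|\le\sigma$.

*Remark.* A deterministic reward model has $\sigma=0$. A population of annotators gives $y=\Delta r_U$ for a random annotator $U$, with $r=\mathbb E[r_U]$. In that case $\sigma$ measures their disagreement.

Define

$$\zeta_{\rm eff}=\sqrt{\zeta^2+\sigma^2\varepsilon},\qquad \varepsilon_{\rm eff}=\frac{\varepsilon\,\zeta_{\rm eff}^2}{\zeta^2+\sigma^2\sqrt\varepsilon},\qquad \Gamma(C)=\frac{C}{f^{-1}(C\varepsilon_{\rm eff})},\qquad F=\zeta_{\rm eff}\sqrt{\Gamma(C)}.$$

We set $\varepsilon_{\rm eff}=\varepsilon$ if its denominator vanishes. In all cases $\varepsilon_{\rm eff}\le\varepsilon$.

Noise enters in two ways. By reweighting it, the adversary creates a bias of order $\sigma\sqrt\varepsilon$, which acts as extra misspecification. The adversary also spends part of its budget on noisy labels, so that only a radius $\varepsilon_{\rm eff}$ acts on real errors.

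Let $\mathfrak R(\eta,T)$ be the supremum of $\mathrm{Reg}_C(\pi_T)$ at $n=\infty$, over all instances satisfying the assumptions and all choices of minimizers in (3.1).

**Theorem 4.1 (Worst-case regret).** *For every $C\ge2$,*

$$\inf_{\eta,T}\mathfrak R(\eta,T)\asymp\min\{1,F\}.$$

*If $\zeta=0$, then for every $\eta$ and $T$,*

$$\mathfrak R(\eta,T)\asymp\min\Big\{1,\ \frac{\log C}{\tau}+F+\tau\sigma^2\varepsilon\Big\}.$$

The table gives the order of $F$. Its last two rows assume $C\varepsilon_{\rm eff}\ge2$; otherwise $F\asymp\zeta_{\rm eff}\sqrt C$.

| Ambiguity set | No noise ($\sigma=0$) | Realizable reward ($\zeta=0$) |
|---|---|---|
| None | $\zeta\sqrt C$ | $0$ |
| $\chi^2$ | $\zeta\,(C/\varepsilon)^{1/4}$ | $\sigma\,C^{1/4}\varepsilon^{1/8}$ |
| KL | $\zeta\sqrt{\log(C\varepsilon)/\varepsilon}$ | $\sigma\,\varepsilon^{-1/4}\sqrt{\log(C\varepsilon^{3/2})}$ |

Theorem 4.1 follows from the next three theorems, as shown in Appendix D.5.

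### 4.1 Upper Bounds

Fix $\delta\in(0,1)$ and put

$$\gamma=\frac{d\log n+\log(2T/\delta)}{n},\qquad s=\zeta_{\rm eff}+\sigma\sqrt\gamma.$$

At $n=\infty$, both $\gamma$ and $\gamma\log n$ are read as zero.

**Theorem 4.2 (Last-iterate regret).** *With probability at least $1-\delta$, simultaneously for all $C\ge1$,*

$$\mathrm{Reg}_C(\pi_T)\lesssim s\sqrt{\Gamma(C)}+\frac{\log(eC)}{\tau}+\tau(s^2+\gamma)+C\gamma\log n. \tag{4.1}$$

*If $s^2+\gamma>0$, the choice $\tau=\sqrt{\log(eC)/(s^2+\gamma)}$ gives*

$$\mathrm{Reg}_C(\pi_T)\lesssim s\sqrt{\Gamma(C)}+\sqrt{\gamma\log(eC)}+C\gamma\log n. \tag{4.2}$$

*Proof sketch.* The saddle-point conditions bound the regression error under the worst-case weights, and they also bound the multiplier of the divergence constraint. Together these facts show that the error on the worst $1/C$ fraction of the batch is $O(s\sqrt{\Gamma(C)})$.

We then consider the responses that beat every iterate by more than this error. Their probability would have to grow geometrically during training, so it must have been small under $\pi_0$. An approximate monotonicity bound transfers the conclusion to the last iterate. See Appendices B and C. ∎

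When $\zeta=0$ and $\varepsilon\le\gamma$, (4.2) gives regret $\widetilde O(\sqrt{Cd/n})$. This is the parametric rate under partial coverage. Theorem 4.3 shows that a vanishing radius is necessary for it when $\sigma>0$.

**Corollary 4.1 (Preference and prompt shift).** *Suppose the labels come from annotators $U\sim\mathcal H$, drawn independently of $(x,a^1,a^2)$. On the event of Theorem 4.2, consider any $\mathcal H'$, $\rho'$ and $\pi^\star$ such that*

$$\frac{d\mathcal H'}{d\mathcal H}\in\mathcal W(\mathcal H),\qquad\rho'\le C_0\rho,\qquad\rho'\otimes\pi^\star\le C\,\rho\otimes\pi_0.$$

*Under prompts $\rho'$ and reward $\mathbb E_{\mathcal H'}[r_U]$, the regret of $\pi_T$ against $\pi^\star$ obeys (4.1), with $\tau(s^2+\gamma)$ replaced by $\tau(s^2\Gamma(C_0)+C_0\gamma)$.*

**Corollary 4.2 (Repeated labels).** *Let $n<\infty$, and let each label be the average of $L$ independent labels of the same pair. Then Theorem 4.2 holds with probability $1-2\delta$, with $\sigma$ replaced by*

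$$\sigma\min\Big\{1,\sqrt{2\log(2nT/\delta)/L}\Big\}.$$

Thus $\widetilde O(1+\sigma^2/\zeta^2)$ labels per pair restore the leading term $\zeta\sqrt{\log(eC)}$ for the KL ball of radius one. Repeated labels do not remove the floor $\zeta\sqrt C$ of least squares, which is present even without noise.

### 4.2 Lower Bounds

All results in this subsection have $n=\infty$ and $d=1$, and hold for every choice of minimizers.

**Theorem 4.3 (Regret floor).** *For every $C\ge2$ there is an instance on which*

$$\mathrm{Reg}_C(\pi_t)\gtrsim\min\{1,F\}\qquad\text{for all }\eta\text{ and }t.$$

*Its labels come from two annotator types, and the bound holds under every reweighting of those types at deployment.*

*Proof sketch.* One prompt has a rare good response. Other prompts have small feature gaps and favor the wrong update, through misspecification or through reweighted noise. The adversary puts mass only $O(1/\Gamma(C))$ on the rare response, which is too little to correct the sign of the update. See Appendix D.2. ∎

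**Theorem 4.4 (Collapse under prolonged training).** *There is a constant $c>0$, depending only on $f$, with the following property. For all $\sigma,\varepsilon>0$ and every integer $N\ge c/(\sigma\sqrt\varepsilon)$, there is a one-prompt instance with $\zeta=0$ in which $\pi_0$ gives the best response with probability at least $1/2$, and yet*

$$\mathrm{Reg}_2(\pi_T)\ge2\min\{1,\tau/N^2\}-6/N\qquad\text{for all }\eta\text{ and }T.$$

*On the same instance, REBEL converges to the best response.*

Rewards lie in $[-1,1]$, so for large $N$ the eventual regret is almost the largest possible.

*Proof sketch.* The responses form a chain of decreasing reward. Neighboring responses receive unbiased but skewed labels, and the adversary's reweighting reverses their comparison. The policy therefore moves down the entire chain. See Appendix D.3. ∎

The next result shows that another divergence or loss would not remove the effect of noise.

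**Proposition 4.1 (Noise barrier).** *Let $\zeta,\sigma>0$ and $C\ge2$. In (3.1), replace the squared residual by any strictly increasing convex function of its absolute value. Replace $\mathcal W(P)$ by any nonempty compact set of densities that is closed under conditional expectation. There is one instance on which every iterate of every such algorithm satisfies*

$$\mathrm{Reg}_C(\pi_t)\ge\tfrac1{800}\min\{\sigma,\zeta\sqrt C\}.$$

This class includes $f$-divergence balls of any radius, CVaR, and $L_q$, Huber and minimax regression.

**Discussion.** Robustness helps when amplified misspecification dominates noise. For example, take $\chi^2$ and $0<\zeta\le\sigma$. Then

$$F^4\asymp\min\{C^2\zeta_{\rm eff}^4,\ C\zeta_{\rm eff}^4/\varepsilon_{\rm eff}\}.$$

We have $\zeta_{\rm eff}^4/\varepsilon_{\rm eff}\ge2\zeta\sigma^3$, with equality up to a factor of two at $\varepsilon=(\zeta/\sigma)^2$. Hence the best radius in $[0,1]$ gives

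$$F\asymp\min\{\zeta\sqrt C,\ (C\zeta\sigma^3)^{1/4}\},$$

and robustness improves the order of $F$ exactly when $\sigma\ll C^{1/3}\zeta$.

The benefit comes from fitting rare responses and rare prompts. For a change of annotators, the comparison can reverse. If $\zeta=0$ and $n=\infty$, the proof of Corollary 4.1 shows that REBEL has limiting regret at most $2\sigma\sqrt\varepsilon$ under every annotator population within radius $\varepsilon$. On the instance of Theorem 4.3, DRO-REBEL has regret of order at least $\min\{1,\sigma\sqrt{\varepsilon\,\Gamma(C)}\}$ under each of those populations.

## 5 Conclusion

We determined the worst-case policy regret of DRO-REBEL for all admissible divergences and all radii up to one. Robust regression can reduce the amplification of misspecification exponentially, with coverage required only of the base model. It also converts label noise into a bias that can accumulate during training. With noisy labels, the results support early stopping together with repeated labels or a vanishing radius.

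We do not claim that the $n$-dependent terms or the term $\tau\zeta^2$ in (4.1) are optimal. The sharp formula does not cover Wasserstein balls or radii that grow with $C$.

# Appendix

## A Auxiliary Technical Tools

Let $q_X(p)=\max\{b:P(X\ge b)\ge p\}$. We use the standard identities [RU02]

$$\mathrm{CVaR}_p^P(X)=\frac1p\int_0^pq_X(p')\,dp'=\min_b\Big\{b+\frac1pP[(X-b)_+]\Big\}, \tag{A.1}$$

where the minimum is attained at $b=q_X(p)$.

Every $w\in\mathcal W(P)$ has $P[w\log w]\le1$. The Gibbs variational principle therefore gives

$$P[wX]\le1+\log P[e^X]. \tag{A.2}$$

Since $\log k\ge2(1-k^{-1/2})$, we also have $f(k)\ge(\sqrt k-1)^2$. By Cauchy–Schwarz,

$$P[(\sqrt w-1)^2]\le\varepsilon,\qquad P[(w-1)_+]=\tfrac12P|w-1|\le\sqrt\varepsilon. \tag{A.3}$$

**Lemma A.1 (Growth of $f$ and $\Gamma$).** *The ratio $f(k)/k$ is nondecreasing on $[1,\infty)$, and $f^{-1}(z)/z$ is nonincreasing on $(0,\infty)$. For $C'\ge C\ge1$,*

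$$\tfrac19\log(eC)\le\Gamma(C)\le C,\qquad\Gamma(C')\le(C'/C)\,\Gamma(C).$$

*Proof.* The monotonicity statements follow from convexity of $f$ and concavity of $f^{-1}$. The upper bounds hold because $f^{-1}$ is nondecreasing and at least one.

For the lower bound, let $k=f^{-1}(C)$. Then $\Gamma(C)\ge C/k$ and $k\log(k/e)\le C$. If $k\ge e^{3/2}\sqrt C$, then $C/k\ge\frac12\log(eC)$. Otherwise $C/k\ge e^{-3/2}\sqrt C\ge\frac19\log(eC)$. ∎

**Lemma A.2 (Worst-case weights).** *Let $\varepsilon>0$ and $\ell\ge0$, and let $w$ maximize $P[w\ell]$ over $\mathcal W(P)$. There are $\lambda\ge0$ and $\nu\in\mathbb R$ such that, on the support of $P$,*

$$k(\ell-\nu)-\lambda f(k)\le w(\ell-\nu)-\lambda f(w)\qquad\text{for all }k\ge0. \tag{A.4}$$

*Moreover:*

1. *If $\ell(z)<\ell(z')$, then $w(z)\le w(z')$.*
2. *$\lambda\varepsilon\le P[(w-1)\ell]$.*
3. *$|\nu|\le P[w\ell]+\lambda\max\{f(0),f(2)\}$.*
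4. *$\lambda f'(w)=\ell-\nu$ wherever $w>0$.*

*Proof.* The density $1$ is a Slater point. Lagrange duality gives (A.4) and $\lambda P[f(w)]=\lambda\varepsilon$.

For part 1, add (A.4) at $z$ with $k=w(z')$ to (A.4) at $z'$ with $k=w(z)$. For part 2, take $k=1$ and average. For part 3, take $k=0$ and $k=2$ and average. Part 4 is the first-order condition in (A.4). ∎

## B Tail Bounds for Robust Regression

**Lemma B.1 (Error tails on the batch).** *Let $\hat v$ solve (3.1) for a finitely supported $P$ on which $|\xi|\le\sigma$. Put $u=\langle\hat v-v^\circ,\Delta\psi\rangle$ and $\|u\|^2=P[u^2]$. Suppose that $P[\xi u]\le\omega\|u\|$ for some $\omega\ge0$, and let*

$$s_*=\zeta+\sigma\sqrt\varepsilon+\omega.$$

*Then $\mathrm{CVaR}^P_p(u^2)\lesssim s_*^2\,\Gamma(1/p)$ for all $p\in(0,1]$.*

*Proof.* Write $y=\langle v^\circ,\Delta\psi\rangle+m+\xi$ with $|m|\le\zeta$. Set $\ell=(u-m-\xi)^2$ and $B=\zeta+\sigma$. By the minimax theorem, there is $w\in\mathcal W(P)$ such that $(\hat v,w)$ is a saddle point. Write $\|u\|_w^2=P[wu^2]$.

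*Step 1: second moments.* First-order optimality of $\hat v$ in the direction of $v^\circ$ gives

$$\|u\|_w^2\le P[wmu]+P[\xi u]+P[(w-1)\xi u].$$

Factor $w-1=(\sqrt w-1)(\sqrt w+1)$. By (A.3), the last term is at most $\sigma\sqrt\varepsilon(\|u\|_w+\|u\|)$. Hence

$$\|u\|_w^2\le s_*(\|u\|_w+\|u\|). \tag{B.1}$$

Next we compare the two norms. Let $X=(\sqrt\ell-B)_+$, so that $(|u|-2B)_+\le X\le|u|$. By Lemma A.2(1), $w$ and $X^2$ have nonnegative covariance. This also holds when $\varepsilon=0$, since then $w\equiv1$. Therefore

$$\|(|u|-2B)_+\|\le\|X\|\le\|X\|_w\le\|u\|_w.$$

We also have $\min\{|u|,2B\}\le\sqrt w\,|u|+2B|1-\sqrt w|$. Since $B\sqrt\varepsilon\le s_*$, the triangle inequality gives $\|u\|\le2\|u\|_w+2s_*$. Combining this with (B.1) yields

$$\|u\|_w\le4s_*,\qquad\|u\|\le10s_*. \tag{B.2}$$

Let $k=f^{-1}(\varepsilon_{\rm eff}/p)$, so that $\Gamma(1/p)=1/(pk)$. If $k\le2$ or $s_*=0$, the lemma follows from $\mathrm{CVaR}_p^P(u^2)\le\|u\|^2/p$. Assume from now on that $k>2$ and $s_*>0$. In particular, $\varepsilon>0$.

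*Step 2: the multipliers.* Put $\bar\lambda=s_*^2/\varepsilon_{\rm eff}$. Since $\varepsilon_{\rm eff}\le\varepsilon$ and $s_*\ge\zeta_{\rm eff}$,

$$\bar\lambda\ge\max\{s_*^2/\varepsilon,\ \sigma^2/\sqrt\varepsilon\},\qquad B^2\le4\bar\lambda.$$

Use $\ell\le2(u-m)^2+2\sigma^2$ in Lemma A.2(2). By (A.3) and (B.2),

$$\lambda\varepsilon\le P[(w-1)_+\ell]\le2\|u-m\|_w^2+2\sigma^2\sqrt\varepsilon\le50s_*^2+2\sigma^2\sqrt\varepsilon.$$

Thus $\lambda\le52\bar\lambda$. Comparing $\hat v$ with $v^\circ$ gives $P[w\ell]\le B^2$, so Lemma A.2(3) gives $|\nu|\lesssim\bar\lambda$.

*Step 3: a pointwise inequality.* We claim that

$$u^2\lesssim\frac{wu^2+\bar\lambda f(k)}{k}. \tag{B.3}$$

Since $f(k)/k\ge f(2)/2>0$, this holds wherever $u^2\le\bar\lambda$. Elsewhere we have $\ell-\nu\le2u^2+2B^2+|\nu|\lesssim u^2$. Then (A.4) gives

$$u^2\le2(\ell-\nu)+2|\nu|+2B^2\le\frac2k\big[w(\ell-\nu)+\lambda f(k)\big]+2|\nu|+2B^2,$$

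which proves (B.3).

Finally, integrate (B.3) against any density $\varphi\le1/p$. Since $\bar\lambda f(k)=s_*^2/p$, (B.2) gives $P[\varphi u^2]\lesssim s_*^2/(pk)$. ∎

Let $g_t=\langle v_t,\psi\rangle$ be the fitted reward, and let $e_t=g_t-r$ be its error.

**Lemma B.2 (Error tails in the population).** *With probability at least $1-\delta$, for all $t<T$ and $p\in(0,1]$,*

$$\mathrm{CVaR}_p^{P_t}(|\Delta e_t|)\lesssim s\sqrt{\Gamma(1/p)}+\frac\gamma p,\qquad\mathrm{CVaR}_p^{P_t}(|\Delta e_t|^2)\lesssim s^2\,\Gamma(1/p)+\frac\gamma p.$$

*Proof.* Let $n<\infty$, condition on the rounds before $t$, and write $u_v=\langle v-v^\circ,\Delta\psi\rangle$. We use two events, each with failure probability at most $\delta/(2T)$.

For the first, condition also on the sampled prompts and responses. The vectors of sample values of $u_v$ lie in a subspace of dimension at most $d$. Its unit sphere has a $1/2$-net of size at most $5^d$. Hoeffding's inequality on this net gives $P_{n,t}[\xi u_v]\le\omega\|u_v\|$ for all $v$, with $\omega\lesssim\sigma\sqrt\gamma$. So Lemma B.1 applies with $s_*\lesssim s$.

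For the second, consider the functions

$$H=(|u_v|^j-b)_+,\qquad v\in\mathcal V,\quad b\in[0,16],\quad j\in\{1,2\}.$$

They take values in $[0,16]$. The functions $u_v$ lie in a sup-norm ball of radius 4 in a space of dimension at most $d$. Hence the class of all $H$ has a sup-norm $1/n$-net of log-cardinality $O(d\log n)$.

For a fixed $H$, the Chernoff lower-tail bound gives $P_t[H]\le2P_{n,t}[H]+32z/n$ with probability at least $1-e^{-z}$. A union bound over the net gives $P_t[H]\le2P_{n,t}[H]+O(\gamma)$ for all $H$. By (A.1),

$$\mathrm{CVaR}_p^{P_t}(|u_v|^j)\le2\,\mathrm{CVaR}_p^{P_{n,t}}(|u_v|^j)+O(\gamma/p).$$

Apply this at $v=v_t$ and use Lemma B.1, with Jensen's inequality for $j=1$. The claim follows from $|\Delta e_t|\le|u_{v_t}|+\zeta$, the bound $\Gamma\ge1/9$, and a union bound over $t$.

If $n=\infty$, Lemma B.1 applies directly with $\omega=0$. ∎

## C Proofs of the Upper Bounds

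The first two lemmas are deterministic. Define

$$V_t(x)=\mathbb E_{a\sim\pi_t}[r(x,a)],\qquad W_t(x)=\frac1\eta\log\mathbb E_{a\sim\pi_t}\big[e^{\eta r(x,a)}\big],\qquad M(x)=\max_{t<T}W_t(x).$$

Also let $\Lambda(p)=\max_{t<T}\mathrm{CVaR}_p^{P_t}(|\Delta e_t|)$.

**Lemma C.1 (Maximal inequality).** *If $r(x,a)\ge M(x)+b$ has probability at least $p>0$ under $\rho\otimes\pi_0$, then*

$$b\le24\Lambda(p)+\frac{3\log(1/p)}{\tau}.$$

*Proof.* Necessarily $b\le2$, and we may assume that $\kappa=b/3-8\Lambda(p)$ is positive. Let $A=\{r\ge M+b\}$ and $S_t=(\rho\otimes\pi_t)(A)$. The set $A$ depends on the whole trajectory, which is harmless because the argument is pathwise.

The map $z\mapsto e^{-\eta z}$ is $8\eta$-Lipschitz on $[-2,2]$. Hence, for $(x,a^1)\in A$,

$$\frac{\pi_t(a^1\mid x)}{\pi_{t+1}(a^1\mid x)}=\mathbb E_{a^2\sim\pi_t}\big[e^{-\eta\Delta g_t}\big]\le e^{-\eta(r(x,a^1)-W_t(x))}+8\eta\,\mathbb E_{a^2\sim\pi_t}|\Delta e_t|.$$

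The first term on the right is at most $e^{-\eta b}\le1-\eta b/3$. If $S_t\ge p$, the conditional mean of $|\Delta e_t|$ given $(x,a^1)\in A$ is at most $\Lambda(p)$. Jensen's inequality under $\rho\otimes\pi_t$ then gives

$$S_{t+1}=S_t\,\mathbb E\Big[\frac{\pi_{t+1}}{\pi_t}\,\Big|\,A\Big]\ge\frac{S_t}{1-\eta\kappa}\ge S_te^{\eta\kappa}.$$

By induction, $1\ge S_T\ge pe^{\tau\kappa}$, which is the claim. ∎

**Lemma C.2 (Approximate monotonicity).** *For every prompt $x$,*

$$M(x)\le V_T(x)+2\eta\sum_{t<T}P_t\big[|\Delta e_t|^2\mid x\big].$$

*Proof.* Fix $x$ and $t$, and set $\Phi(\alpha)=\log\mathbb E_{\pi_t}[e^{\eta(g_t-\alpha e_t)}]$ for $\alpha\in[0,1]$. Then $\Phi(1)=\eta W_t$, and

$$\Phi(0)+\Phi'(0)=\eta V_{t+1}-D_{\rm KL}(\pi_{t+1}\|\pi_t)\le\eta V_{t+1}.$$

The second derivative $\Phi''(\alpha)$ equals $\eta^2$ times the variance of $e_t$ under an exponential tilt of $\pi_t$. Since $|g_t-\alpha e_t|\le1$, the tilt has density at most $\exp(2)<8$. Therefore

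$$\Phi''(\alpha)\le8\eta^2\,\mathrm{Var}_{\pi_t}(e_t)=4\eta^2P_t\big[|\Delta e_t|^2\mid x\big].$$

Jensen's inequality and Taylor's theorem give

$$V_t\le W_t\le V_{t+1}+2\eta P_t\big[|\Delta e_t|^2\mid x\big].$$

Chain these inequalities from the round that attains $M(x)$. ∎

**Proof of Theorem 4.2.** We may assume $\gamma\le1$, since regret is at most 2. For later use, allow any $\rho'\le C_0\rho$ with $\rho'\otimes\pi^\star\le C\,\rho\otimes\pi_0$. The regret equals

$$\mathbb E_{\rho'\otimes\pi^\star}[r-M]+\mathbb E_{\rho'}[M-V_T].$$

The first term is at most $\mathrm{CVaR}_{1/C}^{\rho\otimes\pi_0}(r-M)$. By (A.1), the bound $r-M\le2$, and Lemmas C.1, B.2 and A.1, this is at most a constant times

$$C\int_0^{1/C}\left(s\sqrt{\frac{\Gamma(C)}{Cp}}+\frac{\log(1/p)}\tau+\min\Big\{1,\frac\gamma p\Big\}\right)dp\lesssim s\sqrt{\Gamma(C)}+\frac{\log(eC)}\tau+C\gamma\log n.$$

By Lemmas C.2 and B.2, the second term is at most

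$$2\tau\max_{t<T}\mathrm{CVaR}^{P_t}_{1/C_0}(|\Delta e_t|^2)\lesssim\tau\big(s^2\Gamma(C_0)+C_0\gamma\big).$$

Taking $\rho'=\rho$ and $C_0=1$ proves (4.1). The bound $\log(eC)\le9\Gamma(C)$ then gives (4.2). ∎

**Proof of Corollary 4.1.** The preceding proof covers the prompt shift. By (A.3), replacing $\mathcal H$ by $\mathcal H'$ changes each mean relative reward by at most $2\sigma\sqrt\varepsilon$. Regret is an average of relative rewards, so it changes by at most $2\sigma\sqrt\varepsilon\lesssim s\sqrt{\Gamma(C)}$. ∎

**Proof of Corollary 4.2.** Noise enters the proof only through the bound on $|\xi|$ in Lemma B.1 and the first event in Lemma B.2. The averaged noise is conditionally sub-Gaussian with variance proxy $\sigma^2/L$. This gives the required bound on $\omega$. A union bound over the $nT$ labels gives the stated bound on $|\xi|$ with probability at least $1-\delta$. ∎

## D Proofs of the Lower Bounds

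In this appendix $n=\infty$, $d=1$, $\mathcal V=[-1,1]$ and $v^\circ=1$. Identical responses receive label zero, and reversing a pair negates its label. We write $P$ for the data distribution of the current round.

### D.1 Reversing an Update

Let $R=y+\Delta\psi$ be the residual at $v=-1$, and let $w$ maximize $P[wR^2]$ over $\mathcal W(P)$. Replacing $w$ by its conditional expectation given $|R|$ preserves feasibility and the objective. We may therefore write $w=w(|R|)$, and this function is nondecreasing by Lemma A.2(1).

Since $(v\Delta\psi-y)^2\ge R^2-2(v+1)R\Delta\psi$, we have

$$P[wR\Delta\psi]<0\quad\Longrightarrow\quad v=-1\text{ is the unique minimizer in (3.1)}. \tag{D.1}$$

Put $h=\sigma/3$ and $K=\max_{[1/2,\,1800]}f''$. Consider an ordered pair with $\Delta r=\Delta\psi=\beta\in[0,h/4]$. We say that it has a *skewed label* if

$$R=\begin{cases}-2h&\text{with probability }q=(h-2\beta)/(3h),\\ h&\text{otherwise.}\end{cases}$$

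Then $q\in[1/6,1/3]$ and $\mathbb E[R]=2\beta$. The noise $\xi=R-2\beta$ therefore satisfies Assumption 4.3. If $\sigma=0$, we take $R=0$.

**Lemma D.1 (Bias from skewed labels).** *There is $c_0\in(0,1/12]$, depending only on $f$, with the following property. Let $\sigma,\varepsilon>0$ and $\beta\le c_0\sigma\sqrt\varepsilon$. Let $E$ be a set of pairs with skewed labels and gap $\beta$, together with their reversals. If*

$$P(E)\ge1/300\qquad\text{and}\qquad P[wR^2;E^c]\le h^2\sqrt\varepsilon,$$

*then $P[wR\Delta\psi;E]\le-c_0\beta\sigma\sqrt\varepsilon$.*

*Proof.* Markov's inequality gives $P[w;|R|>2h]\le1/4$, so monotonicity gives $w(2h)\ge3/4$. Since $P(|R|=2h)\ge1/1800$, we also have $w(h)\le w(2h)\le1800$. By Lemma A.2(2) and (A.3),

$$\lambda\varepsilon\le4h^2P[(w-1)_+]+P[wR^2;E^c]\le5h^2\sqrt\varepsilon.$$

If $w(h)\le1/2$, then $w(2h)-w(h)\ge1/4$. Otherwise Lemma A.2(4) gives

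$$3h^2=\lambda\big[f'(w(2h))-f'(w(h))\big]\le\lambda K\,[w(2h)-w(h)].$$

In both cases $w(2h)-w(h)\ge c_1\sqrt\varepsilon$, where $c_1=\min\{1/4,\,3/(5K)\}$. Therefore

$$P[wR\Delta\psi;E]=\beta P(E)\big[2\beta w(h)-2qh\,(w(2h)-w(h))\big]\le\beta P(E)\big[3600\beta-c_1\sigma\sqrt\varepsilon/9\big].$$

The claim follows for sufficiently small $c_0$. ∎

### D.2 Proof of Theorem 4.3

Assume $F>0$, since otherwise a constant reward suffices. Let $b=\min\{1,c_2F\}$, where $c_2\le1/12$ is a small constant depending only on $f$.

One prompt has probability $0.97$ and $r=\psi=y=0$. Three further prompts each have probability $0.01$ and responses $\{0,1\}$, with $r=\psi=0$ at response 0. The table specifies response 1.

| Prompt | $\pi_0(1\mid x)$ | $\psi(x,1)$ | $r(x,1)$ | Label | $R$ on the pair $(1,0)$ |
|---|---|---|---|---|---|
| $x_1$ | $1/C$ | $b$ | $b$ | exact | $2b$ |
| $x_2$ | $1/2$ | $\alpha$ | $-2\alpha$ | exact | $-\alpha$ |
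| $x_3$ | $1/2$ | $\beta$ | $\beta$ | skewed | $h$ or $-2h$ |

If $\zeta^2\ge\sigma^2\varepsilon$, take $(\alpha,\beta)=(\zeta/3,0)$. Otherwise take $(\alpha,\beta)=(0,c_0\sigma\sqrt\varepsilon)$.

Assumptions 4.1–4.3 hold, and an optimal policy satisfies $\pi^\star\le C\pi_0$. The labels arise from two annotator types that differ only at $(x_3,1)$.

Fix $\theta\in[0,1]$. Let $E_i$ be the event that the prompt is $x_i$ and the two responses differ. Then

$$P(E_1)\le1/C,\qquad P(E_2),P(E_3)\ge1/300,\qquad P(R\ne0)\le0.015<e^{-4}.$$

*Step 1: all weights are at least $1/2$.* Apply (A.2) to $X=4\cdot\mathbf 1\{R\ne0\}$. This gives $P[w;R\ne0]\le(1+\log2)/4<1/2$. Hence $w\ge w(0)\ge1/2$.

*Step 2: the rare response receives little weight.* Let $k=f^{-1}(C\varepsilon_{\rm eff})$. We claim that

$$P[w;E_1]\le2k/C=2/\Gamma(C). \tag{D.2}$$

This is immediate if $w(2b)\le1$. So assume $w(2b)>1$, which implies $\varepsilon>0$.

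Suppose first that $\zeta^2\ge\sigma^2\sqrt\varepsilon$, so that $\varepsilon_{\rm eff}\ge\varepsilon/2$. Feasibility gives $P(E_1)f(w(2b))\le\varepsilon$. By Lemma A.1, $p\mapsto pf^{-1}(\varepsilon/p)$ is nondecreasing. Hence

$$P[w;E_1]\le\frac2Cf^{-1}(C\varepsilon/2)\le\frac{2k}C.$$

Suppose next that $\zeta^2<\sigma^2\sqrt\varepsilon$. The events $\{R=0\}$ and $\{|R|=2h\}$ each have probability at least $1/1800$. Their weights therefore lie in $[1/2,1800]$, and by (A.3) they differ by at most $3600\sqrt\varepsilon$. Lemma A.2(4) gives $4h^2\le3600\lambda K\sqrt\varepsilon$, so

$$\lambda\gtrsim\frac{\sigma^2}{\sqrt\varepsilon}\ge\frac{\zeta_{\rm eff}^2}{2\varepsilon_{\rm eff}}.$$

Since $w(0)\le1$, we have $\nu=-\lambda f'(w(0))\ge0$. Now use convexity and the identity $F^2=(\zeta_{\rm eff}^2/\varepsilon_{\rm eff})f(k)/k$ to obtain

$$\frac{f(w(2b))}{w(2b)}\le f'(w(2b))\le\frac{4b^2}{\lambda}\lesssim c_2^2\,\frac{f(k)}k.$$

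For small $c_2$, Lemma A.1 forces $w(2b)\le k$. This proves (D.2).

It follows that

$$P[wR\Delta\psi;E_1]\le4c_2^2\zeta_{\rm eff}^2,\qquad P[wR^2;E_1]\le8c_2^2\zeta_{\rm eff}^2. \tag{D.3}$$

*Step 3: the update has the wrong sign.* If $\zeta^2\ge\sigma^2\varepsilon$, then $E_3$ contributes zero to $P[wR\Delta\psi]$. Step 1 gives

$$P[wR\Delta\psi;E_2]\le-\alpha^2/600\le-\zeta_{\rm eff}^2/10800.$$

If $\zeta^2<\sigma^2\varepsilon$, then $R=0$ on $E_2$ and $\zeta_{\rm eff}^2\le2\sigma^2\varepsilon$. By (D.3),

$$P[wR^2;E_3^c]\le16c_2^2\sigma^2\varepsilon\le h^2\sqrt\varepsilon.$$

Lemma D.1 then gives $P[wR\Delta\psi;E_3]\le-c_0^2\zeta_{\rm eff}^2/2$.

In both cases the negative term outweighs the first bound in (D.3) when $c_2$ is small. By (D.1), the update is $v=-1$.

*Step 4: the trajectory.* The parameter decreases whenever $\theta_t\in[0,1]$, and it moves by at most one in each round. Hence $\theta_t\le1$ for all $t$, and

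$$\pi_t(0\mid x_1)\ge\frac{C-1}{C-1+e}>\frac14.$$

The regret on $x_1$ alone is at least $b/400$. Both annotator types agree on $x_1$, and the comparator can be optimal on every other prompt. The bound therefore holds under every reweighting of the types. ∎

### D.3 Proof of Theorem 4.4

Take $c=100/c_0$. The responses are $j\in\{0,\dots,N\}$, with

$$r(j)=\psi(j)=1-\beta j,\qquad\beta=2/N,\qquad\pi_0(j)\propto e^{-j^2}.$$

Then $\pi_0(0)\ge1/2$ and $\beta\le c_0\sigma\sqrt\varepsilon/50$. The pairs $(j,j+1)$ have skewed labels, and nonadjacent pairs have exact labels. Least squares returns $v_t=1$ in every round, so REBEL converges to $j=0$.

With $\mu=-\theta/N$, we have $\pi_\theta(j)=e^{-(j-\mu)^2}/Z$. Suppose $\mu\in[0,N]$. A sum of a unimodal function over the integers is at most its maximum plus its integral. Hence

$$e^{-1/4}\le Z\le1+\sqrt\pi<3,\qquad\mathbb E_{\pi_\theta}\big[e^{(j-\mu)^2/2}\big]\le e^{1/4}(1+\sqrt{2\pi})<5. \tag{D.4}$$

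Let $E$ be the event that the two responses $j,j'$ are adjacent. Two consecutive responses enclose $\mu$, so $P(E)\ge2/(9e)>1/300$.

By (D.4), $P[e^{(j-j')^2/4}]\le25$. Then (A.2) gives $P[w(j-j')^2]\le20$. Since $R=2\Delta\psi$ outside $E$,

$$P[wR\Delta\psi;E^c]\le40\beta^2,\qquad P[wR^2;E^c]\le80\beta^2\le h^2\sqrt\varepsilon.$$

Lemma D.1 yields

$$P[wR\Delta\psi]\le\beta\,(40\beta-c_0\sigma\sqrt\varepsilon)<0.$$

By (D.1), $\mu_t$ increases by $\eta/N$ whenever it lies in $[0,N]$. It never moves by more than $1/N$ in a round, so

$$\mu_T\ge\min\{\tau/N,\ N-1\}.$$

The mean of $j$ increases with $\mu$. By (D.4) and Jensen's inequality, it is at least $\mu-2$ for $\mu\in[0,N]$. Consequently,

$$\mathrm{Reg}_2(\pi_T)=\frac2N\,\mathbb E_{\pi_T}[j]\ge2\min\{1,\tau/N^2\}-\frac6N.\qquad∎$$

### D.4 Proof of Proposition 4.1

Let $b=\min\{\sigma,\zeta\sqrt C/2\}$ and $\alpha=b/\sqrt C$. Use the prompt $x_1$ of Appendix D.2, with probability $0.01$.

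A second prompt has probability $0.99$ and two equally likely responses, with feature gap $\alpha$ and reward gap $-\alpha$. Its label is $-b$ with probability $1/\sqrt C$ and zero otherwise. Assumptions 4.1–4.3 hold. For $\theta\in[0,1]$,

$$P[y\Delta\psi]\le\frac{2e}{100}\cdot\frac{b^2}C-\frac13\cdot\frac{b^2}C<0.$$

Let $\phi$ be the loss, and let $\phi'(b)>0$ be a subgradient at $b$. At $v=0$, every absolute residual is either 0 or $b$. By closure under conditional expectation, some worst-case density $w$ at $v=0$ depends only on $|y|$. Comparing it with the feasible density 1 gives $w(b)\ge1$.

For $v>0$, convexity and monotonicity of $\phi$ give

$$P\big[w\,\phi(|v\Delta\psi-y|)\big]\ge P\big[w\,\phi(|y|)\big]-\frac{v\,\phi'(b)\,w(b)}{b}P[y\Delta\psi]>P\big[w\,\phi(|y|)\big].$$

So every minimizer is nonpositive when $\theta\in[0,1]$. Step 4 of Appendix D.2 now gives regret at least $b/400$. ∎

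### D.5 Proof of Theorem 4.1

Both upper bounds follow from Theorem 4.2 with $\gamma=0$ and the fact that regret is at most 2. If $\zeta_{\rm eff}=0$, let $\tau\to\infty$ for the first bound. Theorem 4.3 gives $\mathfrak R\gtrsim\min\{1,F\}$ for every $\eta$ and $T$, which proves the first statement.

For the second statement, two lower bounds remain. First, use the prompt $x_1$ alone, with $b=\min\{1,(\log C)/\tau\}$. Since $\theta_T\le\tau$,

$$\pi_T(0\mid x_1)\ge\frac{C-1}{2C-1}\ge\frac13.$$

Hence $\mathfrak R\gtrsim\min\{1,(\log C)/\tau\}$.

Second, if $\sigma\varepsilon>0$, apply Theorem 4.4 with $N=\lceil c/(\sigma\sqrt\varepsilon)\rceil$. It gives

$$\min\{1,\tau\sigma^2\varepsilon\}\lesssim\mathfrak R+\sigma\sqrt\varepsilon.$$

By Lemma A.1 and Theorem 4.3, $\sigma\sqrt\varepsilon\le\min\{1,3F\}\lesssim\mathfrak R$. The three lower bounds together prove the second statement. ∎
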